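\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}
\usepackage{tikz-cd}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\newtheorem{definition}[thm]{Definition}
\newtheorem{open}[thm]{Open problem}

\newcommand{\GU}{\mathit{GUHAT}}
\newcommand{\MG}{\mathit{MGUHAT}}
\newcommand{\MU}{\mathit{MUHAT}}
\newcommand{\UH}{\mathit{UHAT}}
\newcommand{\Dep}{\mathrm{Dep}}
\newcommand{\E}{\mathbb E}

\title{Comparison of unique hard attention transformers by the precision of their scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a unique hard attention transformer with finite image, all attention scores can be taken to be $0$ or $1$. We ask how many bits the scores need once the image may be infinite. We construct a language which is recognized with three layers of future-masked bilinear attention, but by no transformer of constant depth with $o(\log n)$ bits per score. This holds even if score functions, activations and stored values are otherwise arbitrary. More generally, for $b,b'=O(\log n)$, scores with $b'(n)$ bits can replace scores with $b(n)$ bits if and only if $b=O(b')$.
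\end{abstract}

\tableofcontents

\section{Introduction}

This note investigates whether a unique hard attention transformer needs to \emph{rank} the positions it might attend to, or whether it is enough to \emph{select} some of them and take the rightmost one. In the first case the attention scores are real numbers, in the second case they are bits.\\

For transformers with finite image there is no difference. This follows from \cite{yang} and is recorded as Lemma 4.8 in Ryvkin's comparison of transformer models \cite{ryvkin}, where it serves to simulate masking. It is natural to ask what becomes of this lemma for the other classes compared there. We therefore bound the number of values a score may take and leave everything else unrestricted. Positions may store any amount of information, and a score may be any function of the two positions involved, for instance an exact dot product which is rounded in an arbitrary way.\\

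There are reasons to expect that binary scores still suffice. They can address any position, and they can find a single maximum in two layers (Example \ref{ex:binary}). After polynomial padding they recognize every language in $AC^0$, using one position per gate, so the usual bound by circuit complexity cannot distinguish them from real scores. Nevertheless, we will see that additional layers make up for a constant factor in the number of bits, and for nothing more.\\

Our language asks for almost $n$ maxima at once, taken over overlapping sets which are ordered in different ways. A transformer can share out its positions among those maxima that happen to be difficult on the given input. To prevent this, we would like a random input on which many of them are difficult in nearly independent ways. We will only construct such a distribution \emph{locally}, on small sets of letters, and show that this is enough to fool the transformer.

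\subsection{Literature overview}

The closest earlier results are the following:
\begin{itemize}
\item \cite{weiss} introduced RASP, whose selectors are binary. \cite{yang} showed that masked transformers with finite image are equivalent to a Boolean version of RASP. We use the model and the notion of separability of \cite{ryvkin}.
\item \cite{hao} showed that $O(\log n)$ bits per score always suffice, on the way to proving $\GU\subset AC^0$. Our result says that this number of bits is optimal.
\item Several works limit the precision of \emph{all} numbers in a transformer. \cite{cpa} proves one-bit tradeoffs for a single layer, and \cite{svete} separates constant from growing precision for padded softmax and average hard attention. \cite[Appendix H]{rotary} proves a logarithmic precision bound for rounded arithmetic in bounded dimension, and \cite{cpw} proves lower bounds for multi-layer decoders of limited dimension and precision. These results concern models with bounded stored values. They do not apply when only the scores are limited.
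\end{itemize}

The proof borrows several ideas. Simplifying one layer at a time by random restrictions goes back to \cite{fss,hastad}, and for transformers to \cite{hahn}. The greedy restriction in Section \ref{sec:local} is in the spirit of \cite{cr}. Locally consistent distributions obtained from percolation on graphs without short cycles come from lower bounds for the Sherali--Adams hierarchy \cite{vk,cmm}. Arrangements of points and lines without short cycles appear in \cite{st}. Apart from Chernoff bounds, the only external result in our lower bound is Boppana's theorem \cite{boppana}, which is stated in the appendix.

\subsection{Potentially new observations}

\begin{itemize}
\item Theorem \ref{thm:main} determines all inclusions between the classes given by bounds on the score precision. To our knowledge, even the fact that binary scores are weaker than real ones is new.
\item Its proof uses a switching argument in which the random restriction is only defined locally (Section \ref{sec:random}). We have not seen this combination elsewhere.
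\end{itemize}

\section{Transformers with bounded score precision}

In this section, we will define the classes, state the main theorem and reduce it to a statement about one input length.

\subsection{The model}

We recall the URASP programs of \cite{ryvkin}, whose lines we call layers. On a word $w$ of length $n$, position $p\in\{0,\dots,n-1\}$ starts with a value $L_0(p)=E_n(w_p,p)$. We may assume that this value contains $p$ and $n$. The \emph{column} of $p$ after $l$ layers is $c_l(p)=(L_0(p),\dots,L_l(p))$. In layer $l$, position $p$ attends to the rightmost $p'$ maximizing the score $s_l(c_{l-1}(p),c_{l-1}(p'))$ and computes
$$L_l(p)=v_l(c_{l-1}(p),c_{l-1}(p')).$$
The functions $E_n,s_l,v_l$ are arbitrary. Acceptance depends on the last value of position $n-1$. A fixed number of heads can be simulated by additional layers. A \emph{mask} restricts $p'$ to a set $N_l(p)$, with a default value if this set is empty. Strict future masking means $N_l(p)=\{p':p'<p\}$.

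The languages recognized without masks form the class $\GU$, and those recognized with strict future masking form $\MG$. Requiring bilinear scores gives $\UH$ and $\MU$. For membership in the last two classes it suffices that the scores are \emph{separable}, i.e. of the form $\sum_{a=1}^k f_a(c)f'_a(c')$ with $k$ independent of $n$ \cite[Theorem 4.3]{ryvkin}.

\begin{definition}
A \emph{precision bound} is a function $b:\mathbb N\to\{1,2,\dots\}$ with $b(n)=O(\log n)$. A program has precision $b$ if, for every $n$, each $s_l$ takes at most $2^{b(n)}$ values on inputs of length $n$. We write $\GU[b]$ and $\MG[b]$ for the resulting classes.
\end{definition}

\begin{example}\label{ex:binary}
The language $\mathtt{PALINDROMES}$ is in $\MG[1]$. Positions in the right half use the predicate $p+p'=n-1$ as their score, and the last position then looks for a mismatch.

If every position stores a real number, two unmasked binary layers find the largest one. First every position looks for a number larger than its own. Then every position attends to one which has found none.
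\end{example}

\begin{lem}\label{lem:easy}
Let $b,b'$ be precision bounds.
\begin{enumerate}
\item If $b=O(b')$, then $\GU[b]\subset\GU[b']$ and $\MG[b]\subset\MG[b']$.
\item $\MG[b]\subset\GU[b]$.
\item If $b=\Theta(\log n)$, then $\GU[b]=\GU$ and $\MG[b]=\MG$ (cf. \cite{hao}).
\end{enumerate}
\end{lem}

\begin{proof}
Let $b\le kb'$. Replace the scores by their ranks, written with $k$ digits in base $2^{b'(n)}$. A position finds the digits of its maximal score in $k$ layers, beginning with the most significant one. It scores $p'$ by the next digit if the score of $p'$ agrees with the digits found so far, and by $0$ otherwise. A final binary layer selects the rightmost position attaining the maximum.

For the second claim, a mask can be simulated with one additional score value. For the third, induction on $l$ shows that only $n^{O(1)}$ columns occur on inputs of length $n$, and hence only $n^{O(1)}$ scores. In both cases we then apply the first claim.
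\end{proof}

\subsection{A precision hierarchy}

\begin{thm}\label{thm:main}~
\begin{enumerate}
\item There is a language over $\{0,1\}$, recognized by three layers of separable attention both with and without strict future masking, with the following property. For every $D$ there is an $\epsilon_D>0$ such that every $D$-layer program recognizing it has, for infinitely many $n$, a layer with more than $n^{\epsilon_D}$ score values. In particular, neither $\MU$ nor $\UH$ is contained in $\GU[b]$ when $b=o(\log n)$.
\item If $b,b'$ are precision bounds and $b/b'$ is unbounded, then $\MU\cap\MG[b]\not\subset\GU[b']$. Consequently
$$\GU[b]\subset\GU[b']\iff\MG[b]\subset\MG[b']\iff b=O(b').$$
\end{enumerate}
\end{thm}

As the model allows, the languages will be defined separately for each length. The work lies in the following statement.

\begin{thm}\label{thm:fixed}
For every $D\ge1$ there are constants $C$ and $Q_0$ such that, for every power of two $Q\ge Q_0$ and every $n\ge Q^C$, some set $\mathcal L\subset\{0,1\}^n$ has these properties:
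\begin{enumerate}
\item With or without strict future masking, $\mathcal L$ is recognized by three layers whose scores are separable with at most $7$ summands. It is also recognized by three layers with at most $Q^C$ score values each.
\item $\mathcal L$ is not recognized by $D$ unmasked layers with at most $Q$ score values each.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For the first part, assign a depth $D$ to every length so that each depth occurs infinitely often. At length $n$, take the set $\mathcal L$ for this $D$ and the largest admissible $Q$, or the empty set if there is no such $Q$. Then $Q>n^{1/C}/2$. Since removing a mask costs only one score value, $\epsilon_D=1/(2C)$ works.

For the second part, choose $k\ge1$ with $b(n)\le k\log_2 n$ for $n\ge2$. We may assume that $Q_0\geq 2$ is a power of two. For each $D$ pick a new length $n$ with $b(n)/b'(n)\ge kC\log_2Q_0$, and put $Q=Q_0^{b'(n)}$. Then $2^{b'(n)}\le Q$ and $Q^C\le\min\{n,2^{b(n)}\}$. The union of the corresponding sets $\mathcal L$ is the required language. The equivalences now follow from Lemma \ref{lem:easy}.
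\end{proof}

\section{The separating language}

In this section, we will construct $\mathcal L$ and prove the first part of Theorem \ref{thm:fixed}. From now on $D$ is fixed, $Q$ is a sufficiently large power of two, and constants in $O(\cdot)$ depend only on $D$. We set
$$e_0=1,\quad e_{l+1}=(D+3)(e_l+7),\qquad g_D=Q^{e_D+9},\quad g_l=g_{l+1}^{40},\qquad K=g_0,\quad \delta_l=g_l/K.$$
Thus $1=\delta_0\gg\delta_1\gg\dots\gg\delta_D$. One more integer $\ell$, depending only on $D$, will be chosen in Section \ref{sec:labels}.

Let $S$ be the set of multiples of $\delta_D$ in $[0,1)$. For $\rho\in S$, we write $\rho^l$ for $\rho$ rounded down to a multiple of $\delta_l$. We call $(\rho^l-\rho^{l-1})/\delta_l$ the \emph{$l$-th digit} of $\rho$. If $\rho$ is uniform in $S$, its digits are independent uniform bit strings.

\subsection{Slots and lines}

A \emph{slot} is a point $(x,y)\in[0,1]\times[-10,10]$ together with a \emph{type} in $\{1,\dots,D+2\}$. Its \emph{height} for $\rho\in S$ is $y+\rho x$.

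\begin{lem}\label{lem:slots}
There are $K'=(D+2)K$ slots such that, for every $\rho\in S$, their heights are distinct and:
\begin{enumerate}
\item For all intervals $U,V$, only $O(K|U||V|+Q)$ slots have $x\in U$ and height in $V$.
\item For every interval $V\subset[-9,9]$ with $|V|\ge\delta_D$, at least $K|V|/100$ slots of each type have their height in $V$.
\end{enumerate}
\end{lem}

\begin{proof}
For each type and each $x\in\{1/K,\dots,K/K\}$, choose $y\in[-10,10]$ uniformly and independently. The heights are almost surely distinct. Rounding outwards in the first claim and inwards in the second, it suffices to consider the $K^{O(1)}$ intervals with endpoints in $K^{-1}\mathbb Z\cap[-11,11]$. The counts are sums of independent indicators with means $O(K|U||V|+1)$ and $K|V|/20$ respectively. By Chernoff's bound each estimate fails with probability $e^{-\Omega(Q)}$, so a union bound applies.
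\end{proof}

Paths and cycles will always refer to the bipartite incidence graph of points and lines.

\begin{lem}\label{lem:lines}
Let $M=(K')^{9\ell}$. There is a set of $m$ lines $\nu=\alpha\mu+\gamma$, each containing $K'$ points $(\mu,\nu)$ of the grid $\{1,\dots,K'\}\times\{1,\dots,2K'M\}$, such that:
\begin{enumerate}
\item The grid has $O(Qm)$ points.
\item Every grid point lies on at most $2K/Q$ of the lines.
\item There is no cycle with at most $4\ell$ lines.
\end{enumerate}
\end{lem}

\begin{proof}
Select each line with integers $1\le\alpha\le M$ and $1\le\gamma\le K'M$ independently with probability $K/(QM)$. Condition on one line being selected. By Chernoff's bound, the probability that one of its points violates the second claim is $o(1)$.

At most $(K')^kM^{k-2}$ potential cycles with $k$ lines contain this line, because the last line of a cycle is determined by two points. The expected number of selected ones is at most $(K')^{2k}/M$, and the sum over $k\le4\ell$ is $o(1)$.

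Now delete all lines which pass through an overloaded point or lie on a short cycle. For some outcome at least $K'KM/(2Q)$ lines remain, which gives the first claim.
\end{proof}

\subsection{Definition and recognition}

A \emph{unit} consists of $K$ vertical translates of this grid with its lines. All translates, also those in different units, are chosen to be disjoint. From left to right, a word has the following positions:
\begin{itemize}
\item For each unit and each of the $m$ original lines, a \emph{zone} of $|S|\le K$ positions indexed by $S$. The index of its last $1$ (or $0$ if there is none) is the \emph{seed} of the $K$ translates of this line in the unit.
\item For each grid point $(\mu,\nu)$, a \emph{variable}. It has the type and the coordinates $x,y$ of the $\mu$-th slot.
\item For each line, a \emph{switch}.
\item At least one unused position.
\end{itemize}
A unit has $Km$ lines and occupies $O(QKm)=Q^{O(1)}$ positions. We take as many units as fit. For a suitable $C$ and all $n\ge Q^C$, there are then at least $n/Q^2$ lines.

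The \emph{bits} of a line are its switch, its variables and its zone. Each position is a bit of at most $K$ lines. Lines through a common variable have different zones.

\begin{definition}
Order the variables of a line by their heights for its seed. The line \emph{fails} if its switch is $0$, some variable on it has value $1$, and the lowest such variable has type $D+1$. A word is \emph{valid} if no line fails, and $\mathcal L$ is the set of valid words.
\end{definition}

\begin{proof}[Proof of the first part of Theorem \ref{thm:fixed}]
The initialization tells each position its role and its coordinates. In the first layer, a switch with zone number $z$ uses the score $\chi'\cdot(1-(z-z')^2)$. Here $\chi'$ indicates that the other position lies in a zone and carries a $1$, and $z'$ is its zone number. The rightmost maximizer reveals the seed $\rho$.

In the second layer, the switch of the line $\nu=\alpha\mu+\gamma$ uses
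$$\chi'\cdot\bigl(20-y'-\rho x'-100(\alpha\mu'+\gamma-\nu')^2\bigr),$$
where now $\chi'$ indicates a variable with value $1$. This score is positive exactly for such variables on the line, and it is largest for the lowest one. Sorting its terms by $1,\rho,\alpha,\gamma,\alpha^2,\alpha\gamma,\gamma^2$ gives $7$ summands. Each switch now knows whether its line fails. In the third layer the last position looks for a failing line.

All information moves to the right, so masking does not affect the result. For the second program, replace nonpositive scores by $0$, and the positive scores of the second layer by their ranks among the $K'$ slots. This leaves at most $K'+1\leq Q^C$ values.
\end{proof}

\section{Restricting a program}

Suppose that a program $P$ with $D$ layers and at most $Q$ score values per layer recognizes $\mathcal L$. By redefining the scores on pairs of columns which never occur, we may assume that each $s_l$ has at most $Q$ values on its whole domain. In this section we will describe a deterministic procedure which leads to a contradiction if it is given suitable data.

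\subsection{Making the program local}\label{sec:local}

A \emph{restriction} fixes the letters at some positions.

\begin{lem}\label{lem:local}
There are a number $t=Q^{O(1)}$, whose exponent does not depend on $\ell$, a set $I$ of at least $n/(2Q^2)$ lines, a restriction leaving exactly the bits of these lines unfixed, and masks $N_l(p)$ of size at most $t$ with the following properties. Write $\tilde P$ for $P$ with these masks. On words extending the restriction:
\begin{enumerate}
\item No line outside $I$ fails.
\item In $\tilde P$, each position $p$ has at most $t$ different columns after each layer. A set $\Dep(p)$ of at most $t$ unfixed positions determines these columns, as well as $c_{l-1}(p')$ for all $l$ and $p'\in N_l(p)$. Each position lies in at most $t$ of the sets $\Dep(p)$.
\item Let $w',w''$ be valid. If the final $\tilde P$-column of every position on $w$ equals its final $\tilde P$-column on $w'$ or on $w''$, then $w$ is valid.
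\end{enumerate}
\end{lem}

\begin{proof}
A line is \emph{touched} if one of its bits is fixed. We maintain a restriction under which no touched line can fail. Such a restriction has a valid extension, obtained by setting the unfixed switches to $1$.

Suppose that masks for $l$ layers have been chosen and do not change the run on valid extensions. Suppose also that, with these masks, each position $p$ has at most $t_l$ columns, determined by a set $\Dep_l(p)$ of at most $t_l$ positions. We start with $t_0=2$ and $\Dep_0(p)=\{p\}$. Call a pair $(p,c)$ \emph{possible} if $c_l(p)=c$ on some valid extension, and \emph{forced} if this holds on all valid extensions.

Any possible pair can be forced. Take a valid extension on which it occurs, and copy from it the letters in $\Dep_l(p)$ and all bits of the untouched lines whose switch lies in $\Dep_l(p)$. Then set the switches of all other newly touched lines to $1$. This touches at most $t_lK^3$ new lines, and none of them can fail.

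Each possible pair ranks all possible pairs by the score of layer $l+1$, then by position from the right, and then in some fixed way. Put $k=(t_lK)^8$. Call a pair \emph{done} if its ranking has at most $k$ entries or has a forced pair among its first $k$ entries. This property persists under further restriction.

If $r>0$ possible pairs are not done, some pair occurs among the first $k$ entries for at least $rk/(nt_l)$ of them. We force it and repeat. After $\lceil(nt_l/k)\ln k\rceil$ steps at most $nt_l/k$ pairs are not done, and each further step removes at least one. Hence there are at most $(nt_l/k)(\ln k+2)$ steps, touching at most $n/K$ lines in total.

Let $N_{l+1}(p)$ consist of the positions in the first $k$ entries of the rankings of all possible $(p,c)$. These masks satisfy:
\begin{quote}
$(*)$ On any extension, valid or not, on which all pairs $(p,c_l(p))$ are possible, every $p$ attends to a position of $N_{l+1}(p)$ in layer $l+1$ of $P$.
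\end{quote}
Indeed, all forced pairs occur on such a word. We put $\Dep_{l+1}(p)=\Dep_l(p)\cup\bigcup_{p'\in N_{l+1}(p)}\Dep_l(p')$ and continue with $t_{l+1}=kt_l^3$.

After $D$ layers, put $t=t_DK^2$. At most $n/K^2$ positions lie in more than $t$ sets $\Dep_D(p)$. Set the switches of all untouched lines with such a bit to $1$, which touches at most $n/K$ lines. Let $I$ be the set of lines that remain untouched. Fix all unfixed positions which are not bits of these lines to $0$, and let $\Dep(p)$ be the unfixed part of $\Dep_D(p)$. We have $|I|\ge n/Q^2-(D+1)n/K\geq n/(2Q^2)$, and the first two claims hold.

In the third claim all columns of $\tilde P$ on $w$ are possible. By $(*)$ and induction on $l$, the runs of $P$ and $\tilde P$ on $w$ agree. The last position has an accepting column, so $P$ accepts $w$.
\end{proof}

From now on we only consider $\tilde P$, the lines in $I$ and their variables. We treat the switch of a line as an additional variable of type $0$ and height $-\infty$. Thus a line fails exactly if its lowest $1$ has type $D+1$.

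\subsection{Making each column depend on one variable}\label{sec:procedure}

The procedure uses the following data.
\begin{itemize}
\item A seed for each zone, which we write into the zone as a single $1$. Let $\rho_i$ be the seed of line $i$.
\item An \emph{offset} $\theta_i\in S$ for each line $i$. For variables on $i$ we put
$$H=y+\rho_ix-\theta_i,\qquad h_l=(y+\rho_i^lx-\theta_i^l)/\delta_l,$$
with the value $-\infty$ at the switch. For the other variables, $|H/\delta_l-h_l|<1$ and $H=\delta_Dh_D$.
\item \emph{Marks} $G_0(i),\dots,G_{D+2}(i)$ on each line $i$, where $G_\tau(i)$ is a variable of type $\tau$. We require
$$h_\tau(G_\tau)\in[-6,-5]\ \ (1\le\tau\le D),\qquad h_D(G_{D+1})\in[-3,-2],\qquad h_D(G_{D+2})\in[-1,0].$$
A mark is \emph{private} if it is not a mark of another line.
\item Four \emph{labels} $\xi,\sigma,\beta,\kappa\in\{0,1\}$ for each variable and each stage $1,\dots,D$.
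\end{itemize}

For $1\le l\le D$ we divide the variables of type at least $l$ on line $i$ into three parts. The \emph{block} $B_l(i)$ consists of $G_l(i)$ and the variables of type greater than $l$ with $|h_l|\le3$. The \emph{prefix} $A_l(i)$ consists of the other ones with $h_l\le3$. The \emph{suffix} consists of those with $h_l>3$. We let $B_0(i)$ be the whole line. The comparison of $H$ with $h_l$ gives:
\begin{itemize}
\item[(G1)] $G_l$ is the lowest variable of $B_l$, and $H(G_l)<0$.
\item[(G2)] If $-6\le h_{l+1}\le3$, then $|h_l|\le2$. Hence $B_{l+1}\subset B_l$, and $G_\tau\in B_l$ for $\tau\ge l$.
\item[(G3)] For $l\geq1$, every variable of type at least $l$ with $H\le0$ lies in $A_l\cup B_l$.
\end{itemize}
Moreover $|B_l|=O(g_l)$ by Lemma \ref{lem:slots}.\\

Initially all variables are \emph{free} and all lines are \emph{alive}. After stage $l$, no variable of type less than $l$ will be free, and each column $c_l(p)$ will depend on at most one free variable. If there is one, we call it $J_l(p)$.

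To describe stage $l+1$, fix a position $p$ and $a\in\{0,1\}$. Let $c$ be the column $c_l(p)$ when $J_l(p)$ has the value $a$, or its constant value if $J_l(p)$ is undefined. Consider the literals ``$J_l(p')=a'$'', where $p'\in N_{l+1}(p)$, the type of $J_l(p')$ exceeds $l$, and $a'\in\{0,1\}$. Each literal determines a column $c'$ of $p'$ and hence a score $s_{l+1}(c,c')$. Sort the literals by decreasing score, then by decreasing $p'$, then by $a'$, and keep only the first literal of each variable. We call the result a \emph{queue}. There are two queues per position.

Put $u=(\log_2Q)^4$. Stage $l+1$ consists of four steps, which use the labels of this stage.
\begin{enumerate}
\item A free variable of type greater than $l$ is set to $0$ if $\xi=0$, is set to $\beta$ if $(\xi,\sigma)=(1,0)$, and otherwise stays free. A variable of a queue is \emph{relevant} for it if it stays free in this step and no earlier literal of the queue becomes true in this step.
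\item A line $i$ is \emph{crowded} if more than $u^2$ variables of $B_{l+1}(i)$ are relevant for the same queue. Set all free variables in the blocks of crowded lines to $0$. Let $R(p)$ consist of the remaining free variables of type greater than $l$ which equal $J_l(p)$ or are relevant for a queue of $p$.
\item Set a free variable of type greater than $l$ to $0$ if it has $\kappa=0$, or if it lies in some $R(p)$ together with another variable having $\kappa=1$.
\item An alive line $i$ stays alive if $\xi=0$ on $A_{l+1}(i)$, $\sigma=1$ on $B_{l+1}(i)$, and $G_{l+1}(i)$ is free and private. Set a free variable of type $l$ to $0$ if it is a mark of a line which stays alive, and to $1$ otherwise.
\end{enumerate}

After these steps, $c_{l+1}(p)$ is determined by the free variables in $R(p)$. Indeed, given the value of $J_l(p)$, the position attended to and its column can be found by going through the candidates in order of priority. This search ends at the latest at the first literal of the queue made true in Step 1, and every free variable it meets is relevant. By Step 3, at most one variable of $R(p)$ is still free. So the procedure can continue.

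\begin{definition}
A line $i$ is \emph{promising} after stage $l$ if it is alive and $G_l(i),\dots,G_{D+2}(i)$ are free and private.
\end{definition}

\begin{lem}\label{lem:contra}
For every choice of the data, no line is promising after stage $D$.
\end{lem}

\begin{proof}
We claim that on a line which is alive after stage $l$, no variable of $B_l$ has been set to $1$, and all variables outside $B_l$ with $H\le0$ have been set to $0$. This is clear for $l=0$. For $l+1$, the first assertion follows from $B_{l+1}\subset B_l$ and $\sigma=1$ on $B_{l+1}$. For the second, consider a variable of $B_l\setminus B_{l+1}$ with $H\le0$. Either it is $G_l$, which is set to $0$ in Step 4, or it lies in $A_{l+1}$ by (G3), where $\xi=0$.

By the claim and (G1), all variables below $G_l$ are $0$. If the line ceases to be alive at stage $l+1$, then $G_l$ is set to $1$, because it is private. Such a line can never fail.

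Now suppose that $i$ is promising after stage $D$. Define a word $w(a,a')$ by giving $G_D(i),G_{D+1}(i),G_{D+2}(i)$ the values $a,a',1$. All other free variables get the value $1$ if they have type $D$, and $0$ otherwise. No other alive line fails, since its private mark $G_D$ is its lowest $1$. The lowest $1$ on line $i$ has type $D$ in $w(1,1)$, type $D+2$ in $w(0,0)$ and type $D+1$ in $w(0,1)$. So the first two words are valid and the third is not.

However, each final column depends on at most one free variable. On $w(0,1)$ it therefore has the same value as on $w(1,1)$ or on $w(0,0)$. This contradicts Lemma \ref{lem:local}.
\end{proof}

\section{Choosing the restriction at random}\label{sec:random}

In this section, we will find data for which some line is promising after stage $D$. By Lemma \ref{lem:contra}, this completes the proof of Theorem \ref{thm:fixed}.

\subsection{Locally consistent labels}\label{sec:labels}

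The following \emph{global choices} are made in an ordinary probability space. Seeds and offsets are independent and uniform in $S$. Given these, the marks are chosen independently and uniformly among the admissible variables, which exist by Lemma \ref{lem:slots}. Independently of this and of each other, the labels $\beta$ are fair bits, the labels $\kappa$ of stage $l+1$ equal $1$ with probability $Q^{-e_l-7}$, and each line is declared \emph{open} at each stage with probability $1/Q$.

Two variables are \emph{$\xi$-linked} at stage $l$ if they are joined by a path $j_0,i_1,j_1,\dots,i_k,j_k$ with $k\le\ell$, in which every line $i_a$ is open at stage $l$ and $j_{a-1},j_a\in A_l(i_a)$. Using $B_l$ in place of $A_l$ defines \emph{$\sigma$-linked} variables. By Lemma \ref{lem:lines}, two variables are joined by at most one path with at most $2\ell$ lines. In particular:
\begin{quote}
(L) Two distinct variables on a line are $\xi$-linked (respectively $\sigma$-linked) if and only if this line is open and both lie in its prefix (respectively its block).
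\end{quote}

\begin{definition}
For a set $Y$ of variables, the distribution $\Pr_Y$ is obtained as follows. Make the global choices. For each stage, give every connected component of the $\xi$-link relation on $Y$ an independent fair bit as the common label $\xi$ of its variables. Choose the labels $\sigma$ in the same way, independently.
\end{definition}

\begin{lem}\label{lem:consistent}
With probability at least $1-2D|Y|^2Q^{-\ell}$, all link relations are transitive on $Y$. Given global choices for which this holds, the labels on any $Y'\subset Y$ have the same distribution under $\Pr_Y$ and $\Pr_{Y'}$.
\end{lem}

\begin{proof}
If transitivity fails, concatenating two linking paths and removing detours gives a path between two variables of $Y$ which has between $\ell+1$ and $2\ell$ lines, all of them open. For each pair of variables there is at most one candidate for this path, and it is open with probability at most $Q^{-\ell}$. If a relation is transitive on $Y$, its components on $Y'$ are the nonempty intersections of $Y'$ with its components on $Y$.
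\end{proof}

Join two variables by an edge if they lie on a common line or in a common set $\Dep(p)$. This graph does not depend on the data, and its degree is at most $t^2+K^3$. Each stage of the procedure only looks at labels and variables within a bounded distance in it. Every quantity considered below belongs to a variable, a line or a position, and is determined by the global choices and the labels within distance $O(D)$ of the corresponding variables. Hence there is a $T=Q^{O(1)}$, with $T\ge K$ and \emph{with exponent independent of $\ell$}, such that each of these quantities lies in $[0,T]$ and involves the labels $\xi,\sigma$ only on a fixed set $Y$ of at most $T$ variables. We now fix $\ell$ so that $Q^\ell\ge T^7$.

We compute the expectation of such a \emph{local quantity} under $\Pr_Y$, and we call probabilities of size $O(T^{-5})$ \emph{negligible}. By Lemma \ref{lem:consistent}, applied to the union of two choices of $Y$, changing $Y$ changes the expectation by $O(T^{-4})$. All counts below are sums of at most $nT$ local quantities, and their expectations are taken term by term. Regrouping such a sum, for instance by lines instead of positions, or discarding a negligible event in each term, therefore costs $O(nT^{-3})$. Our estimates absorb this error without further mention. Each conditioning argument takes place within a single $\Pr_Y$, where we may assume transitivity up to a negligible event.\\

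For the next two subsections, fix $0\le l<D$ and write $g=g_l$ and $g'=g_{l+1}=g^{1/40}$. The \emph{past} consists of the complete seeds, the rounded offsets $\theta_i^l$, the marks $G_0,\dots,G_l$, and the labels of the first $l$ stages. It determines $J_l$ and the queues of stage $l+1$. Given the past, each $\theta_i^{l+1}$ is uniform among $g/g'$ values.

\subsection{Tie-breaking does not follow the heights}

With few score values, a program has to rely on its tie-breaking rule. It could try to copy the variables of a line to positions whose order agrees with their heights. We show that it cannot do so for many lines at once.

Let $W(i)$ be the set of variables on $i$ with $|h_l|\le2$, and let $Z(i)=\{p:J_l(p)\in W(i)\}$. A \emph{chain} for $i$ is a sequence $p_1>p_2>\cdots$ in $Z(i)$ along which the height $y+\rho_i^{l+1}x$ of $J_l(p)$ strictly increases. Let $\Lambda_i$ be the maximal length of a chain. It is determined by the past.

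For a zone $z$, let $J_l^z$ be the function obtained in place of $J_l$ after resampling digit $l+1$ of its seed and keeping the rest of the past. Note that the digits $l+1$ of the seeds are uniform and independent of the rest of the past, because the marks and links of the first $l$ stages involve the seeds only through $\rho_i^l$.

\begin{lem}\label{lem:influence}
For every position $p$, we have $\sum_z\Pr[J_l^z(p)\ne J_l(p)]\le Q$.
\end{lem}

\begin{proof}
Fix the past except for the digits $l+1$ of the seeds. Call a Boolean function of their bits \emph{simple} if it has a circuit of depth $O(1)$ and size $2^{(\log Q)^{O(1)}}$. We show by induction on the stage, up to stage $l$, that the status of each variable ($0$, $1$ or free) and of each line is given by simple functions.

The letters in a zone are conjunctions of literals or constants. If the letters of a word are simple, so is each statement ``$c_k(p)=c$'' about $\tilde P$. This is because every mask has at most $t$ positions, each with at most $t$ columns, so that a layer is a constant-depth circuit of size $t^{O(1)}$. The statement ``$J_k(p)=j$'' says that $j$ is free and that $c_k(p)$ changes if we first set all free variables to $0$ and then change $j$ to $1$. So it is simple, and so are the columns used to define the queues.

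Membership and order in a queue, relevance, and Steps 1, 3 and 4 are now expressed by a bounded number of nested conjunctions and disjunctions. These range over columns, masks, lines through a variable, variables on a line or in a set $\Dep(p)$, and positions $p$ with a given variable in $\Dep(p)$. All these ranges have size $Q^{O(1)}$. Step 2 additionally needs a disjunction over the subsets of size $u^2+1$ of a line, and there are $2^{(\log Q)^{O(1)}}$ of these. This completes the induction.

Encode $J_l(p)$, which is undefined or an element of $\Dep(p)$, by $O(\log Q)$ simple bits. Resample a digit one bit at a time and apply Theorem \ref{thm:boppana}. This bounds the sum by $(\log Q)^{O(1)}\le Q$.
\end{proof}

\begin{lem}\label{lem:chains}
$\sum_i\E\Lambda_i\le nQ^2g^{3/4}$.
\end{lem}

\begin{proof}
Fix the seeds and a variable $j$. For the at most $2K/Q$ lines $i$ through $j$, the events $j\in W(i)$ are independent and have probability at most $5\delta_l$. Their expected number is at most $10g/Q$, so more than $g$ of them occur only with negligible probability. Hence
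\begin{equation}\label{eq:carriers}
\sum_i\E|Z(i)|\le2ng.
\end{equation}

For a line $i$ with zone $z$, define $Z'(i)$ and $\Lambda'_i$ using $J_l^z$ in place of $J_l$, but with the original heights. Then
$$\Lambda_i\le\Lambda'_i+|\{p\in Z(i):J_l^z(p)\ne J_l(p)\}|.$$
The lines through $J_l(p)$ have different zones. By Lemma \ref{lem:influence}, the last terms therefore have total expectation at most $nQ$. Also, $|Z'(i)|$ has the same distribution as $|Z(i)|$.

To bound $\Lambda_i'$, condition on the resampled past. The original $\rho_i^{l+1}$ is still uniform among $g/g'$ values with spacing $\delta_{l+1}$. For all of them, the heights in $W(i)$ lie in a fixed interval of length $5\delta_l$. Divide this interval into $5g^{3/4}$ \emph{cells} of length $\delta_lg^{-3/4}$. Divide $Z'(i)$, in the order of positions, into \emph{segments} of $g^{1/4}$ elements, the last one possibly shorter.

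Call two positions of $Z'(i)$ \emph{far} if the $x$-coordinates of their variables differ by more than $g^{-1/4}$. The heights of a far pair can only lie in the same cell if $\rho_i^{l+1}$ belongs to a certain interval of length $2\delta_lg^{-1/2}$. This has probability at most $2g^{-1/2}+g'/g\le3g^{-1/2}$. So the number $F$ of far pairs sharing both a segment and a cell has expectation at most $3|Z'(i)|g^{-1/4}$.

Along a chain, segment and cell both change monotonically. The chain thus splits into at most $|Z'(i)|g^{-1/4}+5g^{3/4}+1$ pieces on which both are constant. The variables of a chain are distinct, so by Lemma \ref{lem:slots} only $O(Q)$ elements of a piece are not far from its first element. The remaining elements of all pieces number at most $F$. The conditional expectation of $\Lambda'_i$ is therefore $O\bigl(Q(|Z'(i)|g^{-1/4}+g^{3/4})\bigr)$. Summing with \eqref{eq:carriers} proves the lemma.
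\end{proof}

\subsection{A switching lemma}

Labels, links, blocks and suffixes now refer to stage $l+1$.

\begin{lem}\label{lem:switch}
Each queue has a set of at most $u^2$ lines, its \emph{hull}, which is determined by the past and satisfies the following outside an event of negligible probability:
\begin{enumerate}
\item Every relevant variable lies on a line of the hull.
\item Each line of the hull has at most $u$ relevant variables outside its block.
\item For each line of the hull, every relevant variable is preceded in the queue by fewer than $u$ variables of the suffix of this line.
\end{enumerate}
\end{lem}

\begin{proof}
Condition on the past. Go through the queue and pick each variable which does not lie on a line with two previously picked ones, stopping after $u$ picks. The hull consists of all lines containing two picked variables, together with one line through each picked variable. It covers the queue up to the $u$-th pick, or the whole queue if there are fewer picks.

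For the first claim it suffices to show that, if there are $u$ picks, one of their literals becomes true. Put $k=\sqrt u=(\log_2Q)^2$. Suppose that one picked variable is $\xi$-linked to $k$ given others. No three picks lie on a line, so the unique short paths to these $k$ variables end in at least $k/2$ different lines, all of which must be open. The probability that this happens for some choice of variables is at most $u^{k+1}Q^{-k/2}$, and the same holds for $\sigma$. If neither happens, there are $k/2$ picks which are pairwise unlinked in both relations. Their labels are independent, and each of their literals becomes true with probability at least $1/8$. Both $u^{k+1}Q^{-k/2}$ and $(7/8)^{k/2}$ are negligible.

For the second claim, condition also on the blocks, the links and the labels $\xi$. Consider the variables of the queue which lie on the given line, are outside its block and have $\xi=1$. By (L), their labels $\sigma,\beta$ are independent fair bits. If there are more than $u$ of them, one of their first $u$ literals becomes true, except with probability $(3/4)^u$. Variables with $\xi=0$ are never relevant.

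For the third claim, (L) shows that the labels on a suffix are independent. If the queue contains $u$ variables of the suffix, one of the first $u$ corresponding literals becomes true, except with probability $(7/8)^u$.
\end{proof}

Two lines share at most one variable. After Step 2, at most $u^2$ relevant variables of a queue remain free in any block. So, outside a negligible event,
\begin{equation}\label{eq:R}
|R(p)|\le1+2u^2(u^2+u)\le Q.
\end{equation}
It remains to see that Step 2 does little damage. This is the only place where the bound on the number of score values is used.

\begin{lem}\label{lem:crowded}
The expected number of variables set to $0$ in Step 2 is at most $n/g'$.
\end{lem}

\begin{proof}
Fix the past, a queue and a line $i$. Call a value of $\theta_i^{l+1}$ \emph{exposing} if the queue contains a variable on $i$ with $-6\le h_{l+1}\le3$ which is preceded by fewer than $u$ variables of the suffix of $i$. We claim that at most $10uQ\Lambda_i$ values are exposing.

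Suppose there are $E$ of them. Choose at least $E/10$ with pairwise distances at least $10\delta_{l+1}$, and list their witnesses $j_1,j_2,\dots$ by increasing offset. For $a<a'$, the variable $j_{a'}$ belongs to the suffix for the offset of $j_a$. Hence the heights $y+\rho_i^{l+1}x$ of the witnesses increase, and each $j_a$ is preceded in the queue by fewer than $u$ later witnesses.

Repeatedly take the first remaining witness and discard the later ones preceding it in the queue. This gives at least $E/(10u)$ witnesses which occur in the queue in order of increasing height. The literals of at least $E/(10uQ)$ of them have the same score, and literals of equal score are sorted by decreasing position. By (G2) these positions form a chain, which proves the claim.

Outside the negligible events of Lemma \ref{lem:switch}, a line which is crowded because of some queue belongs to its hull, since any other line has at most $u^2$ relevant variables. By the third part of that lemma, its offset is exposing for this queue.

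In expectation, at most $2nu^2g^{-1/10}$ lines belong to more than $g^{1/10}$ hulls. Given the past, any other line $i$ has an exposing offset for one of the queues in question with probability at most $g^{1/10}\cdot10uQ\Lambda_i\cdot g'/g$. By Lemma \ref{lem:chains} and $g=(g')^{40}$, the expected number of crowded lines is at most
$$2nu^2(g')^{-4}+10nuQ^3(g')^{-5}.$$
Each block has $O(g')$ variables and $g'\ge Q^9$, so the lemma follows.
\end{proof}

\subsection{Some line stays promising}

Let $\pi_l$ be the average, over $i\in I$, of the probability that $i$ is promising after stage $l$.

\begin{lem}\label{lem:survive}
$\pi_l\ge Q^{-e_l}$ for $0\le l\le D$.
\end{lem}

\begin{proof}
We first note that later marks are hard to predict. Let $0\leq l\leq D$ and $\tau>l$. Condition on the seeds, the rounded offsets $\theta^l$, the marks $G_0,\dots,G_l$ and the labels of the first $l$ stages. Then, for every variable $j$,
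\begin{equation}\label{eq:marks}
\Pr[G_\tau(i)=j]=O(1/g_l).
\end{equation}
Indeed, put $k=\min\{\tau,D\}$. The variable $j$ is admissible for $O(1)$ of the $g_l/g_k$ equally likely values of $\theta_i^k$. By Lemma \ref{lem:slots}, there are always at least $g_k/100$ admissible variables.

Given the seeds, different lines choose their marks independently. A variable lies on at most $2K/Q$ lines, so \eqref{eq:marks} with $l=0$ gives $\pi_0\ge1-O(1/Q)\ge Q^{-1}$.

Now consider stage $l+1$. By the marks of a line we mean its $k=D+2-l$ remaining marks $G_{l+1},\dots,G_{D+2}$. Call a line \emph{lucky} if it is promising after stage $l$ and the new labels satisfy $\xi=0$ on its prefix, $\sigma=1$ on its block, and $\xi=1$ on its marks. The line is open with probability $1/Q$, independently of being promising. In that case, by (L), the three conditions prescribe at most $k+2$ independent fair bits. The expected number of lucky lines is thus at least $2^{-D-4}Q^{-1}\pi_l|I|$. Their marks lie in their blocks and so stay free in Step 1.

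We discard two kinds of lucky lines:
\begin{itemize}
\item Those which lose a mark in Step 2. Their marks are private, so by Lemma \ref{lem:crowded} their expected number is at most $n/g'$.
\item Those with two marks in the same $R(p)$. A pair of variables in $R(p)$ lies on at most one line, and one of any two marks has type greater than $l+1$. By \eqref{eq:R}, and \eqref{eq:marks} for $l+1$, their expected number is $O(nQ^2/g')$.
\end{itemize}

None of this depends on the labels $\kappa$ of stage $l+1$, which equal $1$ with probability $q=Q^{-e_l-7}$. For a remaining lucky line $i$, let $d_i$ count the other variables which share some $R(p)$ with one of its marks. None of these is a mark of $i$. So all its marks stay free in Step 3 with probability at least $q^k(1-qd_i)$, and in this case it is promising after stage $l+1$. Privacy of the marks gives $\sum_id_i\le\sum_p|R(p)|^2$, which has expectation $O(nQ^2)$ by \eqref{eq:R}. Using $n\le2Q^2|I|$ and $g'\ge Q^{e_l+9}$, we obtain
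$$\pi_{l+1}\ge q^k\Bigl(2^{-D-4}Q^{-e_l-1}-O(Q^4/g')-O(Q^4q)\Bigr)\ge q^{D+2}Q^{-e_l-2}\ge Q^{-e_{l+1}},$$
which completes the induction.
\end{proof}

\begin{proof}[Proof of the second part of Theorem \ref{thm:fixed}]
By Lemma \ref{lem:survive}, some line is promising after stage $D$ with positive probability under $\Pr_Y$, where $Y$ contains all variables whose labels can affect this event. Fix such an outcome and choose the labels $\xi,\sigma$ outside $Y$ arbitrarily. The procedure of Section \ref{sec:procedure} is defined for all labels, and the line is still promising. This contradicts Lemma \ref{lem:contra}, so $P$ does not exist.
\end{proof}

\section{Summary}

Taking $\log\log n$ as an example of an intermediate precision, and omitting rounding, we obtain the following picture:
\[\begin{tikzcd}
& {\GU[1]} & {\GU[\log\log n]} & {\GU[\log n]=\GU} \\
{\mathit{F}\text{-}\MU} & {\MG[1]} & {\MG[\log\log n]} & {\MG[\log n]=\MG}
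\arrow["\neq", hook, from=1-2, to=1-3]
\arrow["\neq", hook, from=1-3, to=1-4]
\arrow["\neq", hook, from=2-1, to=2-2]
\arrow["\neq", hook, from=2-2, to=2-3]
\arrow["\neq", hook, from=2-3, to=2-4]
\arrow[hook, from=2-2, to=1-2]
\arrow[hook, from=2-3, to=1-3]
\arrow[hook, from=2-4, to=1-4]
\end{tikzcd}\]

The arrows are justified as follows:
\begin{itemize}
\item The inclusion of the finite image class $\mathit{F}$-$\MU$ is \cite[Lemma 4.8]{ryvkin}. It is strict by Example \ref{ex:binary}, since $\mathtt{PALINDROMES}$ is not in that class (cf. \cite[Appendix A.3]{ryvkin}).
\item All other inclusions and the two equalities are Lemma \ref{lem:easy}.
\item The other horizontal inclusions are strict by Theorem \ref{thm:main}. In each case some language in $\MU$ witnesses this.
\end{itemize}

\begin{remark}
In \cite{ryvkin}, binary scores are a step towards removing masks. Theorem \ref{thm:main} shows that this step is not available for $\MU$. The inclusion $\MU\subset\UH$, asked for in \cite[Open problem 4.13]{ryvkin}, holds nevertheless. Add the separable term $\epsilon p'-\lambda^{1/2-p}\lambda^{p'}$ to each score, where for each $n$ we first take $\epsilon>0$ small and then $\lambda$ large. The subtracted quantity is at least $\sqrt\lambda$ for $p'\ge p$ and at most $1/\sqrt\lambda$ for $p'<p$. So every $p>0$ attends to the rightmost maximizer to its left, and position $0$ can use its default value.
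\end{remark}

Our separating languages are not uniform, and the exponents $\epsilon_D$ decrease at least exponentially. We leave the following questions open:

\begin{open}~
\begin{itemize}
\item Is there a simply described language in $\UH$ which is not in $\GU[1]$?
\item If the depth may grow with $n$, the proof of Lemma \ref{lem:easy} simulates every $\GU$ program with $O(\log n)$ binary layers. What is the optimal depth?
\end{itemize}
\end{open}

\appendix

\section{Background on average sensitivity}

The circuits in this note consist of NOT gates and of AND and OR gates with unbounded fan-in. For a bit string $\omega$, let $\omega^{\oplus a}$ be the string obtained by flipping its $a$-th bit.

\begin{thm}[\cite{boppana}]\label{thm:boppana}
For every $d\geq2$ there is a constant $C_d$ such that every Boolean function $f$ computed by a circuit of depth at most $d$ and size $s\ge2$ satisfies
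$$\sum_a\Pr_\omega\bigl[f(\omega)\ne f(\omega^{\oplus a})\bigr]\le C_d(\log s)^{d-1},$$
where $\omega$ is uniformly distributed.
\end{thm}

\begin{thebibliography}{99}

\bibitem{boppana} R. B. Boppana. The average sensitivity of bounded-depth circuits. \emph{Information Processing Letters} 63(5), 1997.

\bibitem{cpa} S. Chakrabarti, T. Pitassi and J. Alman. Complexity-theoretic tradeoffs between precision and expressivity in transformers. arXiv:2602.02707, 2026.

\bibitem{cmm} M. Charikar, K. Makarychev and Y. Makarychev. Integrality gaps for Sherali--Adams relaxations. \emph{STOC}, 2009.

\bibitem{cr} S. Chaudhuri and J. Radhakrishnan. Deterministic restrictions in circuit complexity. \emph{STOC}, 1996.

\bibitem{cpw} L. Chen, B. Peng and H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.

\bibitem{vk} W. Fernandez de la Vega and C. Kenyon-Mathieu. Linear programming relaxations of maxcut. \emph{SODA}, 2007.

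\bibitem{fss} M. Furst, J. B. Saxe and M. Sipser. Parity, circuits, and the polynomial-time hierarchy. \emph{Mathematical Systems Theory} 17, 1984.

\bibitem{hahn} M. Hahn. Theoretical limitations of self-attention in neural sequence models. \emph{TACL} 8, 2020.

\bibitem{hao} Y. Hao, D. Angluin and R. Frank. Formal language recognition by hard attention transformers: Perspectives from circuit complexity. \emph{TACL} 10, 2022.

\bibitem{hastad} J. H{\aa}stad. Almost optimal lower bounds for small depth circuits. \emph{STOC}, 1986.

\bibitem{rotary} \emph{Rotary Transformers Recognize No New Regular Languages}. Preprint, arXiv:2612.47198.

\bibitem{ryvkin} L. Ryvkin. Comparison of different Unique hard attention transformer models by the formal languages they can recognize. arXiv:2506.03370, 2025.

\bibitem{st} A. Suk and I. Tomon. Hasse diagrams with large chromatic number. \emph{Bulletin of the London Mathematical Society} 53, 2021.

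\bibitem{svete} A. Svete, W. Merrill, R. Cotterell and A. Sabharwal. Revisiting padded transformer expressivity: Which architectural choices matter and which don't. arXiv:2605.30523, 2026.

\bibitem{weiss} G. Weiss, Y. Goldberg and E. Yahav. Thinking like transformers. \emph{ICML}, 2021.

\bibitem{yang} A. Yang, D. Chiang and D. Angluin. Masked hard-attention transformers recognize exactly the star-free languages. \emph{NeurIPS}, 2024.

\end{thebibliography}

\end{document}
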